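\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{Example}{Example}

\newcommand{\OBL}{\mathrm{O}}
\newcommand{\PERM}{\mathrm{P}}
\newcommand{\To}{\Rightarrow}
\newcommand{\non}{\mathord{\sim}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\three}{\mathbf{3}}
\newcommand{\sq}{\sqsubseteq}

\title{What Permissions Can Guarantee\\ in Defeasible Deontic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A higher authority may grant permissions in order to limit what a lower one can later prohibit. We determine which limits can be imposed in this way in the Defeasible Deontic Logic of Governatori, Olivieri, Rotolo and Scannapieco, when the later statutes are non-circular sets of prohibitions. A \emph{guarantee} is a family of tolerable sets of bans, including the empty set. A \emph{charter} of permissive norms, which may use auxiliary atoms, \emph{secures} it if the bans in force are always tolerable, tolerable statutes are left intact, and statutes with only factual conditions cause no gaps.

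Against statutes with factual conditions, every guarantee can be secured. If the charter cannot test strong permissions, or if all its conflicts with the statute are resolved by priority, exactly the guarantees with a certain decision-tree structure can be secured. Equal treatment is not among them, and recognising them from a circuit is PSPACE-complete. Against statutes with contrary-to-duty clauses, exactly the guarantees closed under subsets can be secured, and the least size of a charter is polynomially related to monotone circuit size. This yields an unconditional $2^{n^{\Omega(1)}}$ lower bound for a polynomial-time guarantee on $n$ acts. Against statutes that may also refer to weak permissions, only lists of unconditionally protected acts can be secured.
\end{abstract}

\section{Introduction}\label{sec:intro}

An act is \emph{weakly} permitted when it is not prohibited, and \emph{strongly} permitted when a norm permits it \cite{vw}. Whether the second notion is needed is an old question. Ross held that permissive norms matter only as exceptions to obligations, and that constitutional freedoms are restrictions on legislative power rather than permissions \cite{ross}. Alchourr\'on and Bulygin answered that permissions have a function of their own once there are several authorities, since they limit what a subordinate authority can prohibit \cite{ab,bulygin}. Makinson and van der Torre formalised this function under the name of \emph{dynamic permission} \cite{mvdt}.

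Governatori, Olivieri, Rotolo and Scannapieco \cite{gors} gave an efficiently computable logic containing weak permissions, permissive rules, defeaters, contrary-to-duty chains ($\otimes$) and chains of permissions ($\odot$). They list the control of future prohibitions among the main roles of strong permission, and they observe that a permission can block one later prohibition. Their theorems, however, concern a fixed theory. Three questions therefore remain.
\begin{itemize}
\item Which limits on future legislation can permissions enforce?
\item Does the distinction between strong and weak permission change the answer? Does the distinction between permissive rules and defeaters?
\item How large must the enforcing theory be?
\end{itemize}
The logic of \cite{gors} suits these questions because both kinds of permission may occur in the antecedents of rules. A permission can thus react to the rest of the law, including law that has not yet been made.

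We answer the three questions for later statutes that are non-circular sets of prohibitions. The results are summarised below; the terms are explained in Section~\ref{sec:informal} and defined in Section~\ref{sec:logic}.

\begin{center}
\begin{tabular}{llll}
\hline
Statutes & Charters & Securable guarantees & Theorem\\
\hline
plain & all & all & \ref{thm:all}\\
plain & blind, or strictly ranked & sequential & \ref{thm:seq}\\
reparative & all & hereditary & \ref{thm:her}\\
all & all & absolute & \ref{thm:abs}\\
\hline
\end{tabular}
\end{center}

\noindent Each row is an exact characterisation. The four classes are distinct as soon as there are two acts.

\begin{description}
\item[Strong and weak permission.] Against statutes with factual conditions, a charter can secure every guarantee. To do so it must be able to test strong permissions and to leave a conflict unresolved. If either ability is removed, we obtain the same smaller class, and defeaters suffice for that class.
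\item[Permissions and reparations.] If the legislature can attach one ban to the violation of another, a securable guarantee must be closed under subsets. If it can also attach a ban to the absence of another, no conditional guarantee survives.
\item[The cost of a guarantee.] Deciding whether a guarantee given by a circuit can be secured against factual statutes without testing strong permissions is PSPACE-complete. Where this is possible, it is always possible at polynomial cost if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Against contrary-to-duty legislation, a guarantee that can be checked in polynomial time may need a charter of size $2^{n^{\Omega(1)}}$, with no complexity assumption.
\end{description}

Section~\ref{sec:informal} introduces the problem through examples, and Section~\ref{sec:logic} sets up the formal framework. Section~\ref{sec:secure} proves the four characterisations and Section~\ref{sec:comp} the computational results. Section~\ref{sec:disc} returns to the concepts of permission, and Section~\ref{sec:related} discusses related work. One combinatorial lemma is proved in the Appendix.

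\section{Permissions as limits on legislation}\label{sec:informal}

\subsection{Informal presentation}

There are two authorities. The first writes a \emph{charter}. It may permit acts, but it cannot prohibit or require them. It also fixes the rank of each of its rules with respect to future legislation. A \emph{high} rule prevails over a statute, a \emph{low} rule yields to it, and a \emph{level} rule does neither.

The second authority then adds a \emph{statute}, which bans some acts. The statute is \emph{plain} if its bans depend only on facts. It is \emph{reparative} if a ban may also depend on other bans being in force. For instance, $\To_\OBL\neg a\otimes\neg b$ says that $a$ is banned, and that whoever does $a$ is banned from doing $b$. In a general statute a ban may depend on weak permissions as well.

The first authority has in mind a family $K$ of tolerable sets of bans. It wants the bans in force to form a member of $K$, whatever statute is passed. Permitting everything with high rank would achieve this by abolishing the legislature. So it also wants every tolerable statute to take full effect.

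\subsection{Three guarantees}

The simplest guarantees are \emph{absolute}: some acts may never be banned, and the others are left to the legislature. One high permission for each protected act is enough. Conditional guarantees are more delicate.

\begin{Example}[An alternative must remain]\label{ex:alt}
Either of two ways of demonstrating, $a$ and $b$, may be banned, but not both. Thus $K=\{\emptyset,\{a\},\{b\}\}$. The high defeater
\[
\OBL\neg a\leadsto b
\]
secures $K$ against plain statutes, and even against reparative ones. Now consider the statute with rules $\To_\OBL\neg b$ and $\neg\OBL\neg b\To_\OBL\neg a$. On its own it bans only $b$, so it is tolerable. Together with the charter, each ban waits for a decision on the other, and neither is derived. We shall see that no charter avoids failures of this kind.
\end{Example}

\begin{Example}[The milder measure first]\label{ex:mild}
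A ban on $b$ is tolerable only together with a ban on $a$, so $K=\{\emptyset,\{a\},\{a,b\}\}$. The high defeater $\neg\OBL\neg a\leadsto b$ secures $K$ against plain statutes. We shall see that no charter secures it against reparative ones.
\end{Example}

\begin{Example}[Equal treatment]\label{ex:eq}
Let $a$ and $b$ be the same conduct by two groups. It may be banned for both or for neither, so $K=\{\emptyset,\{a,b\}\}$. The obvious attempt uses weak permission:
\[
\neg\OBL\neg b\leadsto a,\qquad \neg\OBL\neg a\leadsto b .
\]
It fails, because the tolerable statute that bans both acts produces a loop. The following charter succeeds:
\[
\To_\PERM a,\quad \To_\PERM b\quad\text{(low)},\qquad\qquad
\PERM b\leadsto a,\quad \PERM a\leadsto b\quad\text{(level)}.
\]
If both bans are enacted, both low permissions are refuted. Both defeaters are then discarded and both bans hold. If only the ban on $a$ is enacted, $b$ remains strongly permitted and the first defeater blocks that ban. In this case $a$ is weakly but not strongly permitted. The difference between the two permissions records that a ban was enacted and struck down.
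\end{Example}

\section{Defeasible Deontic Logic with charters and statutes}\label{sec:logic}

\subsection{The logic}

We recall the logic of \cite[Section~3]{gors} in an equational form. We do not use modal facts.

\begin{defn}[Theories]
A \emph{literal} is an atom or a negated atom, and $\non q$ is the complement of $q$. A \emph{modal literal} is $\Box q$ or $\neg\Box q$, with $\Box\in\{\OBL,\PERM\}$. A \emph{rule} $r$ has a finite antecedent $A(r)$ of literals and modal literals, and one of the forms
\[
A(r)\To_\OBL c_1\otimes\dots\otimes c_k\odot c_{k+1}\odot\dots\odot c_l,\qquad
A(r)\To_\PERM c_1\odot\dots\odot c_l,\qquad
A(r)\leadsto c_1,
\]
where the $c_i$ are literals and $1\le k\le l$. Rules of the last form are \emph{defeaters}. A \emph{theory} $(F,R,>)$ consists of a consistent set $F$ of literals, a finite set $R$ of rules, and a binary relation $>$ on $R$.
\end{defn}

An \emph{occurrence} of $q$ is a rule together with a position $j$ such that $c_j=q$. The first $k$ positions of a rule for $\OBL$ are \emph{mandatory}. Its other positions, and all positions of a rule for $\PERM$, are \emph{permissive}. We write $R[q]$, $R^\OBL[q]$ and $R^\PERM[q]$ for the sets of all, mandatory and permissive occurrences of $q$. Occurrences inherit $>$ from their rules. For $s\in R[\non q]$, let $B(s)$ be the set of $t\in R[q]$ such that $t>s$ and at least one of $s,t$ is mandatory.

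The \emph{premises} of an occurrence at position $j$ of $r$ are:\footnote{This fixes two points of reading in \cite{gors}: only earlier positions can discard an occurrence, and the kind of an occurrence in a mixed chain is given by its position.}
\begin{itemize}
\item the members of $A(r)$;
\item $\OBL c_i$ and the condition $c_i\notin F$, for each mandatory position $i<j$;
\item $\neg\PERM c_i$, for each permissive position $i<j$.
\end{itemize}

We treat each $\Box q$ as an unknown with values in $\three=\{0,\bot,1\}$, read as refuted, undecided and proved. In the \emph{truth order} $0<\bot<1$, conjunction is minimum and disjunction is maximum. Negation exchanges $0$ and $1$ and fixes $\bot$. Let $\app(s)$ be the conjunction of the premises of $s$, where a non-modal literal is $1$ if it is in $F$ and $0$ otherwise. An occurrence is applicable when this value is $1$ and discarded when it is $0$. The \emph{equations} of the theory are
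\begin{equation}\label{eq:main}
\begin{aligned}
\OBL q&=\Bigl(\bigvee_{r\in R^\OBL[q]}\app(r)\Bigr)\wedge\bigwedge_{s\in R[\non q]}\Bigl(\neg\app(s)\vee\bigvee_{t\in B(s)}\app(t)\Bigr),\\
\PERM q&=\Bigl(\bigvee_{r\in R^\PERM[q]}\app(r)\Bigr)\wedge\bigwedge_{s\in R^\OBL[\non q]}\Bigl(\neg\app(s)\vee\bigvee_{t\in B(s)}\app(t)\Bigr).
\end{aligned}
\end{equation}
Given part of a proof, assign $1$, $0$ or $\bot$ to $\Box q$ according as it contains $+\partial_\Box q$, $-\partial_\Box q$ or neither. The proof conditions of \cite{gors} say that $+\partial_\Box q$ may be appended when the right-hand side for $\Box q$ is $1$, and $-\partial_\Box q$ when it is $0$.

The \emph{information order} is given by $\bot\sq0$ and $\bot\sq1$. Both orders extend coordinatewise to vectors. A map is \emph{persistent} if it preserves $\sq$; all the connectives are persistent. A persistent map $\Phi:\three^X\to\three^X$, with $X$ finite, has a $\sq$-least fixed point. It is reached from the vector $(\bot,\dots,\bot)$ in at most $|X|$ iterations, and it lies below every $v$ with $\Phi(v)\sq v$.

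\begin{prop}
A theory proves $+\partial_\Box q$ (respectively $-\partial_\Box q$) iff $\Box q$ has value $1$ (respectively $0$) in the least solution of its equations.
\end{prop}
\begin{proof}
By persistence and induction on its length, every proof agrees with the least solution. Conversely, the values obtained in each round of the iteration can be appended to a proof of those obtained in earlier rounds.
\end{proof}

\subsection{Charters, statutes and guarantees}

Fix a set $\Act$ of $n\ge1$ atoms, called \emph{acts}, and an infinite supply of other atoms, called \emph{auxiliary}. For $T\subseteq\Act$, let $\chi_T\in\{0,1\}^{\Act}$ be its characteristic vector.

\begin{defn}[Statutes]
A \emph{statute} is a theory $L=(F,R,\emptyset)$ without auxiliary atoms such that:
\begin{enumerate}
\item every rule has the form $A(r)\To_\OBL\neg a_1\otimes\dots\otimes\neg a_k$, with $a_i\in\Act$;
\item the modal literals in antecedents have the form $\OBL\neg a$ or $\neg\OBL\neg a$, with $a\in\Act$;
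\item $L$ is non-circular: the acts can be linearly ordered so that the modal premises of each occurrence of $\neg b$ mention only acts before $b$.
\end{enumerate}
It is \emph{reparative} if no antecedent contains a modal literal $\neg\OBL\neg a$. It is \emph{plain} if it contains neither modal literals nor $\otimes$.
\end{defn}

\begin{defn}[Charters]
A \emph{charter} $C$ consists of a finite set of rules, a superiority relation on them, and a rank (high, level or low) for each rule. Antecedents contain only modal literals. Every literal in a head is either built from an auxiliary atom, or is an unnegated act in a permissive position or in the head of a defeater. The \emph{size} of $C$ is $n$ plus its numbers of rules, literal occurrences and superiority pairs.

The theory $C+L$ has the facts of $L$ and the rules of both. Its superiority relation extends that of $C$ by placing every rule of $L$ below the high rules and above the low ones.
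\end{defn}

We single out three kinds of charter.
\begin{itemize}
\item $C$ is \emph{blind} if no premise in it is $\PERM a$ or $\neg\PERM a$ for an act $a$. It may still test bans and weak permissions.
\item $C$ is \emph{strictly ranked} if no rule with an act in its head is level.
\item $C$ is a \emph{defeater charter} if it contains neither $\PERM$ nor $\odot$, and all its rules for acts are high defeaters. Such a charter is both blind and strictly ranked.
\end{itemize}

Write $x_a$ for the unknown $\OBL\neg a$ and $p_a$ for $\PERM a$. The \emph{verdict} of a theory is the vector $(x_a)_{a\in\Act}$ in its least solution. The act $a$ is \emph{banned} if $x_a=1$, \emph{weakly permitted} if $x_a=0$, and \emph{undecided} otherwise. By non-circularity, a statute on its own leaves no act undecided.

\begin{defn}[Securing a guarantee]
A \emph{guarantee} is a family $K\subseteq2^{\Act}$ with $\emptyset\in K$. Let $\mathcal L$ be the class of plain, reparative or all statutes. A charter $C$ \emph{secures $K$ against $\mathcal L$} if the following hold.
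\begin{description}
\item[Safety.] For every $L\in\mathcal L$, the set of acts banned by $C+L$ is in $K$.
\item[Transparency.] If $L\in\mathcal L$ and the set of acts banned by $L$ is in $K$, then $C+L$ and $L$ have the same verdict.
\item[Decisiveness.] For every plain $L$, the theory $C+L$ leaves no act undecided.
\end{description}
\end{defn}

The condition $\emptyset\in K$ is forced by safety for the empty statute. We ask for decisiveness only on plain statutes. Theorem~\ref{thm:abs} shows what happens if one asks for more.

\subsection{How a charter sees a statute}

Let $e_a$ be the disjunction of $\app(s)$ over the occurrences of $\neg a$ in $L$. It says that the statute \emph{enacts} a ban on $a$. It depends only on the unknowns $x_b$, so we may write $e=h_L(x)$ with $h_L$ persistent. For a plain statute, $h_L$ is a constant $\chi_T$, and every $T\subseteq\Act$ arises in this way.

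Let $H_a$, $V_a$ and $G_a$ be the disjunctions of $\app(s)$ over, respectively, the high, the level and the permissive occurrences of $a$ in $C$.

\begin{prop}\label{prop:interface}
In $C+L$, the equations for $x_a$ and $p_a$ are
\begin{equation}\label{eq:interface}
x_a=e_a\wedge\neg H_a\wedge\neg V_a,\qquad\qquad p_a=G_a\wedge(\neg e_a\vee H_a).
\end{equation}
No other equation depends on $L$.
\end{prop}
\begin{proof}
All occurrences of $\neg a$ belong to $L$ and are mandatory. All occurrences of $a$ belong to $C$ and are not mandatory. In the equation for $\OBL\neg a$, a high or level occurrence $s$ of $a$ contributes the conjunct $\neg\app(s)$. A low one contributes $\neg\app(s)\vee e_a$, which is absorbed by the first conjunct $e_a$. In the equation for $\PERM a$, each occurrence $s$ of $\neg a$ contributes $\neg\app(s)\vee H_a$. By distributivity, the conjunction of these is $\neg e_a\vee H_a$.

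The equations for auxiliary literals involve only $C$. Every remaining unknown has no supporting occurrence, so its right-hand side is $0$.
\end{proof}

\begin{defn}[Review]
For $e\in\three^{\Act}$, regard the $e_a$ in \eqref{eq:interface} as constants, and let $\mu_C(e)$ be the least solution of the resulting system of equations. The \emph{review} of $C$ is the map $f_C$ sending $e$ to the $x$-part of $\mu_C(e)$.
\end{defn}

Each round of the iteration is persistent in $e$, so $f_C$ is persistent. By \eqref{eq:interface}, $f_C(e)\le e$ in the truth order.

\begin{prop}\label{prop:compose}
The verdict of $C+L$ is the least fixed point of $f_C\circ h_L$. In particular, it is $f_C(\chi_T)$ if $L$ is a plain statute enacting $T$.
\end{prop}
\begin{proof}
Let $v$ be the least solution for $C+L$, let $x$ be the verdict, and put $e=h_L(x)$. Then $v$ solves the system with constants $e$, so $\mu_C(e)\sq v$. Hence $h_L(f_C(e))\sq e$. One round of the equations of $C+L$ therefore takes $\mu_C(e)$ to a vector below $\mu_C(e)$, which gives $v\sq\mu_C(e)$. Thus $x=f_C(h_L(x))$. If $\rho$ is any fixed point of $f_C\circ h_L$, then $\mu_C(h_L(\rho))$ solves the equations of $C+L$, so $x\sq\rho$.
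\end{proof}

\section{Guarantees that can be secured}\label{sec:secure}

\subsection{The power of unrestricted charters}

We describe charters by circuits. A gate is represented by an unknown $\OBL z$, where $z$ is a fresh auxiliary atom. If its inputs are the unknowns $u$ and $u'$, we use the following rules:
\[
\begin{array}{ll@{\qquad\qquad}ll}
u\wedge u': & u,u'\To_\OBL z & 1: & \To_\OBL z\\
u\vee u': & u\To_\OBL z\ \text{ and }\ u'\To_\OBL z & 0: & \text{no rule}\\
\neg u: & \neg u\To_\OBL z & \bot: & \OBL z\To_\OBL z .
\end{array}
\]
Since $\neg z$ has no occurrences, \eqref{eq:main} gives each gate its intended value in the least solution. A defeater whose antecedent is the output gate makes $H_a$ or $V_a$ equal to the value of the circuit. The cost is constant per gate. These auxiliary obligations are only bookkeeping, and $\PERM$ could be used in place of $\OBL$.

The two properties of reviews noted above are the only ones.

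\begin{thm}[Representation]\label{thm:rep}
A map $f:\three^{\Act}\to\three^{\Act}$ is the review of a charter iff it is persistent and $f(e)\le e$ for all $e$. The charter can be chosen without $\odot$. Alternatively, it can be chosen without $\PERM$ in any antecedent.
\end{thm}
\begin{proof}
We have seen necessity. For sufficiency, we first express each coordinate $f_a$ by a circuit, using a standard normal form for ternary functions (compare \cite{muk}). For $d\in\three^{\Act}$ put
\[
\tau_d(e)=\bigwedge_{d_b=1}e_b\wedge\bigwedge_{d_b=0}\neg e_b .
\]
Then $\tau_d(e)=1$ iff $d\sq e$, and $\tau_d(e)=0$ iff $d$ and $e$ have no common upper bound under $\sq$. For $i\in\{0,1\}$, let $D_i$ be the disjunction of the $\tau_d$ with $f_a(d)=i$. We claim that
\[
f_a=D_1\vee(\bot\wedge\neg D_0).
\]
If $f_a(e)=1$, then $D_1=1$. If $f_a(e)=0$, then $D_0=1$, and $D_1=0$ by persistence. If $f_a(e)=\bot$, then by persistence neither $D_0$ nor $D_1$ is $1$, and the expression has value $\bot$.

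Now give every act $a$ the low rule $\To_\PERM a$ and no high rule. By \eqref{eq:interface}, $p_a=\neg e_a$. So a circuit can read $e_a$ as $\neg p_a$. Add level defeaters with $V_a=\neg f_a(e)$. Then $x_a=e_a\wedge f_a(e)=f_a(e)$.

For the alternative, replace $\To_\PERM a$ by the low rule $\To_\PERM a\odot z_a$, with $z_a$ auxiliary. Add $\To_\OBL\neg z_a$, with no priority between the two rules. The occurrence of $z_a$ has the single premise $\neg\PERM a$, so \eqref{eq:main} gives $\OBL\neg z_a=p_a$. The circuits can therefore read $\OBL\neg z_a$ instead of $\PERM a$.
\end{proof}

\begin{thm}\label{thm:all}
Every guarantee $K$ can be secured against plain statutes. If membership in $K$ is computed by a Boolean circuit of size $s$, a charter of size $O(n+s)$ suffices.
\end{thm}
\begin{proof}
Let $\kappa$ be the circuit. Read $e$ through low permissions as above, and add level defeaters with $V_a=\neg\kappa(e)$ for all $a$. Then $f_C(\chi_T)=\chi_T$ if $T\in K$, and $f_C(\chi_T)=\chi_\emptyset$ otherwise.
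\end{proof}

This charter strikes down an intolerable statute as a whole. The same construction implements any other policy that selects a tolerable subset of $T$, at a cost linear in $n$ and the size of a circuit for that policy.

\subsection{Blind and strictly ranked charters}

For a family $K$ and an act $a$, put
\[
K-a=\{S\in K: a\notin S\},\qquad K/a=\{S\setminus\{a\}: a\in S\in K\}.
\]

\begin{defn}[Sequential guarantees]
The \emph{sequential} families form the least class that contains $\{\emptyset\}$ and contains $K$ whenever it contains both $K-a$ and $K/a$ for some act $a$. Such an act is said to \emph{split} $K$.
\end{defn}

Informally, the legislature can be asked about one act at a time, with each answer accepted at once, so that the possible outcomes are exactly the members of $K$. The next question may depend on the earlier answers.

\begin{lem}\label{lem:access}
Let $K$ be sequential. Then $\emptyset\in K$, and $\{a\}\in K$ for every act $a$ that splits $K$. Every nonempty $S\in K$ has an element $b$ with $S\setminus\{b\}\in K$.
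\end{lem}
\begin{proof}
Use induction on the definition, and let $a$ split $K$. Both $K-a$ and $K/a$ contain $\emptyset$, which gives the first two claims. The last is then clear for $S=\{a\}$. For other $S$, apply the induction hypothesis to $S\in K-a$ or to $S\setminus\{a\}\in K/a$.
\end{proof}

The next lemma shows that blind and strictly ranked charters have the same limitation. They see which bans are in force, but have no other access to the bans enacted.

\begin{lem}\label{lem:gate}
Let $C$ be blind or strictly ranked. There is a persistent map $g:\three^{\Act}\to\three^{\Act}$ such that, for every $e$, the vector $f_C(e)$ is the least fixed point of $\rho\mapsto e\wedge g(\rho)$. The value $g(\rho)$ is computable from $C$ and $\rho$ in polynomial time.
\end{lem}
\begin{proof}
If $C$ is blind, no right-hand side mentions any $p_a$, so we may drop the equations for these unknowns. If $C$ is strictly ranked, then $V_a=0$, and the first equation in \eqref{eq:interface} says that $\neg x_a=\neg e_a\vee H_a$. We may therefore replace the second by
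\begin{equation}\label{eq:collapse}
p_a=G_a\wedge\neg x_a
\end{equation}
without changing the set of solutions.

In both cases, $e$ now occurs only in the equations for the $x_a$. Let $W(\rho)$ be the least solution of the other equations when $x$ is held at $\rho$. Let $g_a(\rho)$ be the value of $\neg H_a\wedge\neg V_a$ at $(\rho,W(\rho))$. This map is persistent and is computed by iteration in polynomial time.

Let $(x,w)$ be the least solution of the whole system. Then $W(x)\sq w$, and one round of the equations takes $(x,W(x))$ to a vector below it. Hence $w=W(x)$, and $x=e\wedge g(x)$. Conversely, every fixed point $\rho$ of the stated map gives a solution $(\rho,W(\rho))$, so $x\sq\rho$.
\end{proof}

For $\rho\in\three^{\Act}$, let $Y_\rho=\{a:\rho_a=1\}$ and $Z_\rho=\{a:\rho_a=0\}$. A set $T$ \emph{fits} $\rho$ if $Y_\rho\subseteq T$ and $T\cap Z_\rho=\emptyset$. Put
\[
K_\rho=\{T\setminus Y_\rho: T\in K,\ T\text{ fits }\rho\}.
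\]
Call $\rho$ \emph{forced} if $\rho\sq f_C(\chi_T)$ for every $T$ that fits it. The vector $(\bot,\dots,\bot)$ is forced. We write $\rho[a\mapsto i]$ for $\rho$ with its $a$-coordinate changed to $i$.

\begin{lem}\label{lem:walk}
Suppose that a blind or strictly ranked charter $C$ secures $K$ against plain statutes. Let $g$ be as in Lemma~\ref{lem:gate}, and let $\rho$ be forced.
\begin{enumerate}
\item If $\rho$ has a coordinate $\bot$, there is an act $a$ with $\rho_a=\bot$ and $g_a(\rho)\neq\bot$.
\item For any such $a$, the vector $\rho[a\mapsto0]$ is forced. If $g_a(\rho)=0$, then $K_{\rho[a\mapsto0]}=K_\rho$. If $g_a(\rho)=1$, then $\rho[a\mapsto1]$ is also forced.
\item $K_\rho$ is sequential, and every $a$ with $\rho_a=\bot$ and $g_a(\rho)=1$ splits it.
\end{enumerate}
\end{lem}
\begin{proof}
1. Suppose not. Let $T=\Act\setminus Z_\rho$, let $\Phi(\rho')=\chi_T\wedge g(\rho')$, and let $x=f_C(\chi_T)$. Since $T$ fits $\rho$, we have $\rho\sq x$. If $\rho_a=\bot$, then $\Phi(\rho)_a=1\wedge\bot=\bot$. If $\rho_a\ne\bot$, then $\Phi(\rho)_a\sq\Phi(x)_a=x_a=\rho_a$. So $\Phi(\rho)\sq\rho$, and hence $x\sq\rho$. This contradicts decisiveness.

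2. Let $T$ fit $\rho$. By persistence, $g_a(f_C(\chi_T))=g_a(\rho)$, so
\[
f_C(\chi_T)_a=\chi_T(a)\wedge g_a(\rho).
\]
This gives both claims about forced vectors. If $g_a(\rho)=0$, then $a$ is not banned for any $T$ that fits $\rho$. By transparency, no member of $K$ that fits $\rho$ contains $a$. Hence $K_{\rho[a\mapsto0]}=K_\rho$.

3. Use induction on the number of coordinates $\bot$. If there are none, then $f_C(\chi_{Y_\rho})=\rho$. Safety gives $Y_\rho\in K$, so $K_\rho=\{\emptyset\}$. Otherwise take any $a$ as in Part~1. If $g_a(\rho)=0$, then $K_\rho=K_{\rho[a\mapsto0]}$ is sequential by induction. If $g_a(\rho)=1$, then $K_\rho-a=K_{\rho[a\mapsto0]}$ and $K_\rho/a=K_{\rho[a\mapsto1]}$ are both sequential by induction.
\end{proof}

\begin{thm}\label{thm:seq}
For a guarantee $K$, the following are equivalent.
\begin{enumerate}
\item A blind charter secures $K$ against plain statutes.
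\item A strictly ranked charter secures $K$ against plain statutes.
\item A defeater charter secures $K$ against plain statutes.
\item $K$ is sequential.
\end{enumerate}
\end{thm}
\begin{proof}
Condition~3 implies 1 and 2. Each of these implies 4, by Lemma~\ref{lem:walk} applied to $(\bot,\dots,\bot)$. It remains to derive 3 from 4.

Order the acts. A sequence of bits $y_1,\dots,y_n$ determines families $K^0=K,K^1,\dots,K^n$ as follows. If $K^{t-1}=\{\emptyset\}$, nothing is asked at step $t$ and $K^t=K^{t-1}$. Otherwise the first act $a$ that splits $K^{t-1}$ is \emph{asked}, and $K^t$ is $K^{t-1}/a$ if $y_t=1$ and $K^{t-1}-a$ if $y_t=0$. All these families are sequential and no act is asked twice, so $K^n=\{\emptyset\}$.

Let $Q_{t,a}$ be a Boolean circuit in $y_1,\dots,y_{t-1}$ saying that $a$ is asked at step $t$. Take the defeater charter given by
\[
y_t=\bigvee_{a}\,(Q_{t,a}\wedge x_a),\qquad\qquad H_a=\neg\bigvee_{t}Q_{t,a}.
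\]
Consider the least solution for a plain statute enacting $T$. We show by induction on $t$ that $y_t$ is $1$ if an act in $T$ is asked at step $t$, and $0$ otherwise. If $y_1,\dots,y_{t-1}$ are Boolean, so are all $Q_{t,a}$, and at most one of them is $1$. If none is, then $y_t=0$. If $Q_{t,a}=1$, then $H_a=0$ and $y_t=x_a=\chi_T(a)$.

It follows that an act which is never asked has $H_a=1$ and $x_a=0$. So every act is decided. Let $Y$ and $Z$ be the sets of asked acts inside and outside $T$. The banned set is $Y$, and
\[
\{S\setminus Y: S\in K,\ Y\subseteq S,\ S\cap Z=\emptyset\}=K^n=\{\emptyset\}.
\]
Thus $Y\in K$, which is safety. If $T\in K$, then $T\setminus Y\in K^n$, so $T=Y$. This is transparency.
\end{proof}

By Lemma~\ref{lem:access}, equal treatment is not sequential. No blind or strictly ranked charter, of any size, can replace the four rules of Example~\ref{ex:eq}.

\subsection{Statutes with deontic conditions}

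A reparative statute can make a charter decide on one ban before it knows whether the others are enacted. For $a\in T\subseteq\Act$, let $e^{T,a}$ be the vector that is $1$ at $a$, $\bot$ on $T\setminus\{a\}$, and $0$ outside $T$. We use two statutes, both with $F=\Act$:
\[
\begin{array}{lll}
L_{T,a}: & \To_\OBL\neg a, & \To_\OBL\neg a\otimes\neg b\quad\text{for } b\in T\setminus\{a\};\\[2pt]
L'_a: & \To_\OBL\neg a, & \neg\OBL\neg a\To_\OBL\neg b\quad\text{for } b\in\Act\setminus\{a\}.
\end{array}
\]
The first is reparative and, on its own, bans exactly $T$. The second bans exactly $\{a\}$.

\begin{lem}\label{lem:probe}
For every charter $C$, the verdict on $a$ is $f_C(e^{T,a})_a$ in $C+L_{T,a}$, and $f_C(e^{\Act,a})_a$ in $C+L'_a$.
\end{lem}
\begin{proof}
For $L=L_{T,a}$ we have $h_L(\rho)=e^{T,a}$ whenever $\rho_a=\bot$. Compute the fixed point of Proposition~\ref{prop:compose} by iteration. The first round gives $f_C(e^{T,a})$. If its $a$-coordinate is Boolean, that coordinate never changes. If it is $\bot$, the second round gives the same vector, which is then the fixed point. The same argument applies to $L'_a$, with $T=\Act$.
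\end{proof}

\begin{lem}\label{lem:test}
If $C$ secures $K$ against reparative statutes, then for every $T\subseteq\Act$,
\[
T\in K\quad\Longleftrightarrow\quad f_C(e^{T,a})_a=1\ \text{ for all } a\in T .
\]
\end{lem}
\begin{proof}
If $T\in K$, apply transparency to each $L_{T,a}$ and use Lemma~\ref{lem:probe}. Conversely, assume the right-hand side. Since $e^{T,a}\sq\chi_T$, persistence gives $f_C(\chi_T)_a=1$ for every $a\in T$. As $f_C(\chi_T)\le\chi_T$, we have $f_C(\chi_T)=\chi_T$. Safety for a plain statute enacting $T$ now gives $T\in K$.
\end{proof}

A guarantee is \emph{hereditary} if it is closed under subsets. In that case the function sending $\chi_S$ to $1$ if $S\notin K$, and to $0$ otherwise, is computed by a \emph{monotone circuit}: one with binary gates $\wedge,\vee$ and constants $0,1$. Let $\mon(K)$ be the least number of gates in such a circuit.

\begin{thm}\label{thm:her}
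A guarantee $K$ can be secured against reparative statutes iff it is hereditary. In that case a defeater charter of size $O(n(\mon(K)+1))$ suffices.
\end{thm}
\begin{proof}
Suppose that $C$ secures $K$, and let $S\subseteq T\in K$. For $a\in S$ we have $e^{T,a}\sq e^{S,a}$. Persistence and Lemma~\ref{lem:test} give $S\in K$.

Conversely, let $K$ be hereditary and let $\nu$ be a least monotone circuit for non-membership in $K$. Number the acts $1,\dots,n$ and take the defeater charter with
\[
H_i=\nu(x_1,\dots,x_{i-1},1,0,\dots,0).
\]
It has the stated size, and $x_i=e_i\wedge\neg H_i$. If $e$ is Boolean, so is every $x_i$, by induction on $i$. This gives decisiveness.

For safety, let $Y$ be the set banned by $C+L$. We may assume that it is nonempty; let $i$ be its largest element. Then $H_i=0$ and $(x_1,\dots,x_{i-1},1,0,\dots,0)\sq\chi_Y$. By persistence $\nu(\chi_Y)=0$, so $Y\in K$.

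For transparency, let $L$ be reparative and let it ban exactly $S\in K$ on its own. Let $x$ be the verdict of $C+L$. We proceed in three steps.

First, $x_a=0$ for every $a\notin S$. Use induction along an order witnessing the non-circularity of $L$. Every occurrence of $\neg a$ is discarded in $L$ alone. As $L$ is reparative, the occurrence has a false factual premise, or a premise $\OBL\neg b$ with $b\notin S$ earlier than $a$. Either way it is also discarded in $C+L$. Hence $e_a=0$ and $x_a=0$.

Second, $H_i=0$ for every $i\in S$. By the first step, $(x_1,\dots,x_{i-1},1,0,\dots,0)\le\chi_S$. A monotone circuit preserves the truth order on $\three$, so $H_i\le\nu(\chi_S)=0$.

Third, $x_a=1$ for every $a\in S$, again by induction along the order of $L$. Some occurrence of $\neg a$ has true factual premises, and modal premises $\OBL\neg b$ only for earlier $b\in S$. Hence $e_a=1$, and $x_a=1$ by the second step.
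\end{proof}

A guarantee is \emph{absolute} if it equals $2^U$ for some $U\subseteq\Act$.

\begin{thm}\label{thm:abs}
For a guarantee $K$, the following are equivalent.
\begin{enumerate}
\item Some charter secures $K$ against all statutes.
\item Some charter $C$ secures $K$ against reparative statutes, and $C+L$ leaves no act undecided for any reparative $L$.
\item $K$ is absolute.
\end{enumerate}
\end{thm}
\begin{proof}
Let $C$ witness 1 or 2. By Theorem~\ref{thm:her}, $K$ is hereditary. So $K\subseteq2^U$, where $U=\{a:\{a\}\in K\}$. We claim that $f_C(e^{\Act,a})_a=1$ for every $a\in U$.

Under 1, this follows from transparency for $L'_a$ and Lemma~\ref{lem:probe}. Under 2, that lemma applied to $L_{\Act,a}$ shows that the value is Boolean. Since $e^{\Act,a}\sq\chi_{\{a\}}$, it equals $f_C(\chi_{\{a\}})_a$, which is $1$ by transparency.

Now $e^{\Act,a}\sq e^{U,a}$ for every $a\in U$. Persistence and Lemma~\ref{lem:test} give $U\in K$. Hence $K=2^U$.

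Conversely, if $K=2^U$, take one high defeater with empty antecedent for each $a\notin U$. Then $x_a=e_a$ on $U$, and $x_a=0$ elsewhere. Safety is immediate. Induction along the order of any statute shows that every act is decided, and that the verdict is unchanged if the statute bans only acts in $U$.
\end{proof}

Absolute guarantees are hereditary. Hereditary ones are sequential, since, by induction, any $a$ with $\{a\}\in K$ splits them. Examples~\ref{ex:alt}, \ref{ex:mild} and~\ref{ex:eq} show that these two inclusions are strict and that not every guarantee is sequential.

\section{Computational results}\label{sec:comp}

\subsection{The size of charters}

\begin{lem}\label{lem:unroll}
For a charter $C$ of size $m$, there is a monotone circuit with $O(m^3)$ gates whose inputs are the $2n$ bits ``$e_a=1$'' and ``$e_a=0$'', and whose outputs are the $n$ bits ``$f_C(e)_a=1$''.
\end{lem}
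\begin{proof}
There are $O(m)$ relevant unknowns and $O(m)$ occurrences. All the values $\app(s)$ are computed with $O(m^2)$ three-valued gates, and each pair of occurrences adds $O(1)$ gates to the equations. So one round of the iteration takes $O(m^2)$ gates, and $O(m)$ rounds reach the least solution.

Represent each three-valued wire by two bits, saying that it is $1$ and that it is $0$. Negation exchanges the bits. A conjunction is $1$ iff both inputs are $1$, and $0$ iff some input is $0$. Disjunction is dual. Only the Boolean gates $\wedge$ and $\vee$ are needed.
\end{proof}

If $C$ secures $K$ against plain statutes, then $T\in K$ iff $f_C(\chi_T)_a=1$ for all $a\in T$. So Lemma~\ref{lem:unroll} and Theorem~\ref{thm:all} show that, against plain statutes, the least size of a charter is polynomially related to $n$ plus the circuit size of $K$. Against reparative statutes, monotone circuits take the place of general ones.

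\begin{thm}\label{thm:mon}
Let $K$ be hereditary, and let $m$ be the least size of a charter securing it against reparative statutes. Then
\[
m=O\bigl(n(\mon(K)+1)\bigr)\qquad\text{and}\qquad\mon(K)=O(m^4).
\]
\end{thm}
\begin{proof}
The first bound is in Theorem~\ref{thm:her}. For the second, let $z_b$ be the bit ``$b\notin T$''. For each act $a$, take a copy of the circuit of Lemma~\ref{lem:unroll}. Set the inputs ``$e_a=1$'' and ``$e_a=0$'' to $1$ and $0$. For $b\ne a$, set ``$e_b=1$'' to $0$ and ``$e_b=0$'' to $z_b$. When $a\in T$, these inputs describe $e^{T,a}$. Let $\pi_a(z)$ be the output for $a$. By Lemma~\ref{lem:test},
\[
T\in K\quad\Longleftrightarrow\quad\bigwedge_{a}\bigl(z_a\vee\pi_a(z)\bigr)=1 .
\]
This is a monotone circuit in $z$ with $O(nm^3)=O(m^4)$ gates. Exchange $\wedge$ with $\vee$ and $0$ with $1$. By De Morgan's laws, the new circuit computes non-membership in $K$ from $\chi_T$.
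\end{proof}

Consider $k$ persons and $k$ occupations, with one act for each pair, so that $n=k^2$. Let $M_k$ be the guarantee that the unbanned pairs still allow every person to be given a different occupation.

\begin{cor}\label{cor:match}
Against plain statutes, $M_k$ is secured by a charter of size polynomial in $k$. It can also be secured against reparative statutes, but every charter that does so has size at least $2^{k^{1/3-o(1)}}$.
\end{cor}
\begin{proof}
A set is in $M_k$ iff its complement contains a perfect matching. This can be decided in polynomial time, so Theorem~\ref{thm:all} gives the first claim. The family is hereditary, so Theorem~\ref{thm:her} applies. By duality, $\mon(M_k)$ is the monotone circuit size of the perfect matching function on bipartite graphs with $k$ vertices on each side. Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov \cite[Theorem~1]{match}, improving on Razborov \cite{razborov}, proved that this size is at least $2^{k^{1/3-o(1)}}$. Apply Theorem~\ref{thm:mon}.
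\end{proof}

The lower bound allows the charter any auxiliary atoms, priorities, chains and loops. The statutes used to prove it have empty antecedents and $\otimes$-chains of length at most two.

\subsection{The cost of not testing strong permissions}

Let $\Phi=\mathsf Q_1v_1\cdots\mathsf Q_lv_l\,\varphi$ be a closed quantified Boolean formula in prenex form. Introduce acts $v_i^0$ and $v_i^1$, the \emph{literals} of $v_i$. For an assignment $\sigma$ to an initial segment $v_1,\dots,v_j$, let $[\sigma]=\{v_i^{\sigma(i)}:i\le j\}$, and let $\Phi|\sigma$ be the formula that remains after substituting $\sigma$. The following lemma is proved in the Appendix.

\begin{lem}\label{lem:qbf}
From $\Phi$ one can construct in polynomial time a circuit for a guarantee $K(\Phi)$, on these and some further acts, with the following properties. Write $K_\sigma=\{S\setminus[\sigma]:[\sigma]\subseteq S\in K(\Phi)\}$.
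\begin{enumerate}
\item $K_\sigma$ is sequential iff $\Phi|\sigma$ is true.
\item If $\sigma$ has length $j<l$, the singletons in $K_\sigma$ are exactly $\{v_{j+1}^0\}$ and $\{v_{j+1}^1\}$.
\item No member of $K(\Phi)$ contains both literals of a universal variable.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:pspace}
Given a Boolean circuit for a guarantee $K$, it is PSPACE-complete to decide whether a blind charter secures $K$ against plain statutes. The same holds for strictly ranked charters and for defeater charters.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:seq}, each question asks whether $K$ is sequential. To decide whether $K_\rho$ is sequential, first test by enumeration whether it is $\{\emptyset\}$. If not, try each $a$ with $\rho_a=\bot$, recursing on $\rho[a\mapsto0]$ and $\rho[a\mapsto1]$. The depth is at most $n$, so polynomial space suffices. Hardness follows from Lemma~\ref{lem:qbf} with $\sigma$ empty, since truth of quantified Boolean formulas is PSPACE-complete \cite{sm}.
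\end{proof}

Theorem~\ref{thm:all} gives every guarantee a charter of linear size. For sequential guarantees, we may ask whether a blind charter can be nearly as small.

\begin{thm}\label{thm:succinct}
The following are equivalent.
\begin{enumerate}
\item There is a polynomial $q$ such that every sequential guarantee on $n$ acts with a circuit of size $s$ is secured against plain statutes by a blind or strictly ranked charter of size at most $q(n+s)$.
\item $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume 2. By the algorithm above, the bit $Q_{t,a}(y_1,\dots,y_{t-1})$ in the proof of Theorem~\ref{thm:seq} is computable in polynomial space from $t$, $a$, the $y_i$ and the circuit for $K$. So each of the $n^2$ circuits $Q_{t,a}$ can be chosen of size polynomial in $n+s$, with one polynomial for all $K$. This gives 1.

Assume 1, and let $\Lambda$ be a language in PSPACE. For each $k$, the construction of \cite{sm} gives a quantified formula $\Psi(z_1,\dots,z_k)$ of polynomial size that is true exactly on the words of $\Lambda$ of length $k$. Let $\Phi$ be a prenex form of
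\[
\forall z_1\cdots\forall z_k\,\exists b\,\bigl((b\wedge\Psi(z))\vee(\neg b\wedge\neg\Psi(z))\bigr)
\]
whose prefix begins with the displayed quantifiers. It is true, so $K=K(\Phi)$ is sequential. Let $C$ be a charter of polynomial size given by 1. We decide in polynomial time whether a word $z$ of length $k$ is in $\Lambda$, using $C$ as advice.

Start with $\rho=(\bot,\dots,\bot)$. Repeatedly compute $g(\rho)$ and choose an act $a$ with $\rho_a=\bot$ and $g_a(\rho)\ne\bot$.
\begin{itemize}
\item If $g_a(\rho)=0$, set $\rho_a=0$.
\item If $g_a(\rho)=1$ and $a$ is a literal of some $z_j$, set $\rho_a=1$ if that literal agrees with the input word, and $\rho_a=0$ otherwise.
\item If $g_a(\rho)=1$ and $a=b^\beta$, stop and output $\beta$.
\end{itemize}
By Lemma~\ref{lem:walk}, $\rho$ stays forced. We also maintain that $K_\rho$ is $K_\sigma$ for an initial segment $\sigma$ of the input word, except that the wrong literal of the next variable $z_j$ may have been deleted. Steps of the first kind do not change $K_\rho$. If $g_a(\rho)=1$, then $a$ splits $K_\rho$, so $\{a\}\in K_\rho$. By Lemma~\ref{lem:qbf}(2), $a$ is then a literal of the next variable. Hence the three cases are exhaustive, and by Lemma~\ref{lem:qbf}(3) steps of the second kind preserve the invariant.

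Throughout, $K_\rho$ contains a singleton, so $\rho$ has a coordinate $\bot$ and the procedure can continue. It therefore stops within $n$ steps. At that point $b^\beta$ splits $K_z$, so $K_{z\beta}$ is sequential. By Lemma~\ref{lem:qbf}(1), $\Phi|z\beta$ is true. This means that $\beta=1$ iff $z\in\Lambda$.
\end{proof}

\section{Discussion: What Strong Permission Adds}\label{sec:disc}

\paragraph{Weak and strong permission.} In a fixed theory, strong permission can be coded away. Its equations form a possibly cyclic circuit, which can be rebuilt from obligations on auxiliary atoms. Theorems~\ref{thm:all} and~\ref{thm:seq} show that a charter cannot in general be made blind in this way before the statute is known.

The reason is visible in \eqref{eq:interface}. Weak permission reports whether a ban is in force, while a low strong permission can report whether a ban was enacted. In a strictly ranked charter this extra information disappears. By \eqref{eq:collapse}, a strong permission is then just a weak permission backed by an applicable permissive rule. So the sceptical view that weak permission is enough is correct for securing guarantees in strict hierarchies, and incorrect in general.

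In \cite[Section~6]{gors} it is suggested, as an option, that an antecedent $\PERM a$ be satisfied by the weak permission of $a$. For charters without $\odot$, this option has an exact price. It makes them blind, and so loses precisely the non-sequential guarantees against plain statutes.

\paragraph{Permissive rules and defeaters.} The authors of \cite{gors} ask whether these two devices really differ, and they locate the difference in the availability of $\odot$-chains. Under their basic proof conditions, in which defeaters support no conclusion, our results answer the question for the securing of guarantees. Defeaters are enough in strict hierarchies, and they are enough against reparative or general statutes. Against plain statutes, permissive rules add power: without them every $p_a$ is the constant $0$, and the charter can be made blind. Theorem~\ref{thm:rep} also identifies a role for $\odot$. A chain of length two contains a hidden test of strong permission, and such chains give full power even when $\PERM$ is excluded from antecedents.

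\paragraph{Permissions and restrictions on power.} One might try to avoid Theorems~\ref{thm:her} and~\ref{thm:abs} by adding a separate device that invalidates bans, in the spirit of Ross. Suppose that the device only removes bans, that it sees the statute only through the vector $e$, and that its decisions persist as more of $e$ becomes known. By Theorem~\ref{thm:rep}, a charter already has the same review. Within these assumptions, restrictions on legislative power can secure nothing that permissions cannot.

\section{Summary and Related Work}\label{sec:related}

We have characterised the guarantees that permissive norms can secure against three classes of statutes. We have also identified the guarantees for which tests of strong permission are needed against plain statutes, and related the size of charters to general and monotone circuit size.

The logic is that of \cite{gors}, with the operator $\otimes$ of \cite{gr}. The results of \cite{gors} concern the consistency of a given theory and the computation of its extension. Here the theory has to be designed, and it must behave correctly under every statute of a class. Maher \cite{maher} compares defeasible logics by asking whether one simulates another under the addition of facts or rules. We share the idea of testing theories against additions, but we specify the required behaviour and characterise when it can be achieved.

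The idea that permissions limit subordinate legislation comes from \cite{ab,bulygin}. It has been studied mainly in Input/Output Logic.
\begin{description}
\item[Dynamic permission.] In \cite{mvdt}, an act is dynamically permitted if prohibiting it would conflict with a positive permission. Stolpe \cite{stolpe} develops related notions through derogation.
\item[Hierarchies.] Boella and van der Torre \cite{bvdt} study permissions and obligations issued by authorities of different rank.
\item[Proof theory and complexity.] Olszewski, Parent and van der Torre \cite{opvdt} characterise strong permission for a wide family of Input/Output systems. Sun and Robaldo \cite{sr} study the complexity of reasoning in such systems.
\end{description}
These works start from given norms and ask what is permitted. We start from the intended limits and ask whether any permissive norms enforce them. We know of no earlier characterisation of this kind.

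Several ideas come from other areas. The question of which policies a mechanism can enforce is central to run-time enforcement \cite{schneider}, and our safety and transparency conditions follow the soundness and transparency of Ligatti, Bauer and Walker \cite{lbw}. There the order of events is given, whereas here the order of decisions emerges from the charter and the statute together. Three-valued fixed points for logic programs are due to Fitting \cite{fitting}; for three-valued readings of Defeasible Logic see \cite{mg}. The elimination of unknowns in Lemma~\ref{lem:gate} is an instance of Beki\'c's principle \cite{bekic}. Sequential families include the strongly accessible set systems of \cite{boley}. The observation that computing with undetermined inputs can force monotone lower bounds is due to Ikenmeyer et al.\ \cite{hazard}, in the setting of hazard-free circuits. In Theorem~\ref{thm:mon}, contrary-to-duty chains supply those inputs; the circuit lower bound itself is that of \cite{match}. Loff and Milovanov \cite{lm} prove PSPACE-hardness for a different problem about decision trees for circuits, namely their least depth.

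Our results have three restrictions. Statutes consist of prohibitions and have no permissive rules or priorities of their own. There are two authorities. Loops yield no conclusion, as in \cite{gors}, and we do not claim the same classification for well-founded or stable variants of the logic. Removing these restrictions is left open.

\begin{thebibliography}{99}\small
\bibitem{ab} C.~E. Alchourr\'on and E.~Bulygin. Permission and permissive norms. In W.~Krawietz et al., editors, \emph{Theorie der Normen}. Duncker \& Humblot, 1984.
\bibitem{bekic} H.~Beki\'c. Definable operations in general algebras, and the theory of automata and flowcharts. In \emph{Programming Languages and Their Definition}, LNCS 177. Springer, 1984.
\bibitem{bvdt} G.~Boella and L.~van der Torre. Permissions and obligations in hierarchical normative systems. In \emph{Proc.\ ICAIL}, 2003.
\bibitem{boley} M.~Boley, T.~Horv\'ath, A.~Poign\'e and S.~Wrobel. Listing closed sets of strongly accessible set systems with applications to data mining. \emph{Theoretical Computer Science} 411, 2010.
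\bibitem{bulygin} E.~Bulygin. Permissive norms and normative systems. In \emph{Automated Analysis of Legal Texts}. North-Holland, 1986.
\bibitem{match} B.~Cavalar, M.~G\"o\"os, A.~Riazanov, A.~Sofronova and D.~Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.
\bibitem{fitting} M.~Fitting. A Kripke--Kleene semantics for logic programs. \emph{Journal of Logic Programming} 2, 1985.
\bibitem{gors} G.~Governatori, F.~Olivieri, A.~Rotolo and S.~Scannapieco. Computing strong and weak permissions in Defeasible Logic. \emph{Journal of Philosophical Logic} 42, 2013.
\bibitem{gr} G.~Governatori and A.~Rotolo. Logic of violations: a Gentzen system for reasoning with contrary-to-duty obligations. \emph{Australasian Journal of Logic} 4, 2006.
\bibitem{hazard} C.~Ikenmeyer, B.~Komarath, C.~Lenzen, V.~Lysikov, A.~Mokhov and K.~Sreenivasaiah. On the complexity of hazard-free circuits. \emph{Journal of the ACM} 66, 2019.
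\bibitem{lbw} J.~Ligatti, L.~Bauer and D.~Walker. Edit automata: enforcement mechanisms for run-time security policies. \emph{International Journal of Information Security} 4, 2005.
\bibitem{lm} B.~Loff and A.~Milovanov. The hardness of decision tree complexity. In \emph{Proc.\ STACS}, 2025.
\bibitem{maher} M.~J. Maher. Relative expressiveness of defeasible logics. \emph{Theory and Practice of Logic Programming} 12, 2012.
\bibitem{mg} M.~J. Maher and G.~Governatori. A semantic decomposition of defeasible logics. In \emph{Proc.\ AAAI}, 1999.
\bibitem{mvdt} D.~Makinson and L.~van der Torre. Permission from an input/output perspective. \emph{Journal of Philosophical Logic} 32, 2003.
\bibitem{muk} M.~Mukaidono. Regular ternary logic functions: ternary logic functions suitable for treating ambiguity. \emph{IEEE Transactions on Computers} 35, 1986.
\bibitem{opvdt} M.~Olszewski, X.~Parent and L.~van der Torre. Permissive and regulative norms in deontic logic. \emph{Journal of Logic and Computation} 34, 2024.
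\bibitem{razborov} A.~A. Razborov. Lower bounds on the monotone complexity of the logical permanent. \emph{Matematicheskie Zametki} 37, 1985.
\bibitem{ross} A.~Ross. \emph{Directives and Norms}. Routledge \& Kegan Paul, 1968.
\bibitem{schneider} F.~B. Schneider. Enforceable security policies. \emph{ACM Transactions on Information and System Security} 3, 2000.
\bibitem{sm} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{Proc.\ STOC}, 1973.
\bibitem{stolpe} A.~Stolpe. A theory of permission based on the notion of derogation. \emph{Journal of Applied Logic} 8, 2010.
\bibitem{sr} X.~Sun and L.~Robaldo. On the complexity of input/output logic. \emph{Journal of Applied Logic} 25, 2017.
\bibitem{vw} G.~H. von Wright. \emph{Norm and Action}. Routledge \& Kegan Paul, 1963.
\end{thebibliography}

\appendix
\section{Appendix}

We prove Lemma~\ref{lem:qbf}. An existential choice is represented by which of the two literals of a variable is asked first. The difficulty is that the legislature can refuse that literal and accept the other one. We arrange that any such refusal removes a vertex from a cycle, and that only an intact cycle can make the remaining family non-sequential.

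\paragraph{Construction.} Let $v_{i_1},\dots,v_{i_k}$ be the existential variables of $\Phi$. Add acts $w_0$, $w_{k+1}$ and $c_0,\dots,c_{k+1}$. For a total assignment $\alpha$ and $1\le t\le k$, let
\[
w_t=w_t(\alpha)=v_{i_t}^{\,1-\alpha(i_t)}
\]
be the literal of the $t$-th existential variable that $\alpha$ does not use. The digraph $G_\alpha$ has vertices $w_0,\dots,w_{k+1}$ and arcs $w_t\to w_{t+1}$ for $0\le t\le k$. If $\alpha$ falsifies $\varphi$, it also has the \emph{closing arc} $w_{k+1}\to w_0$.

Let $\Gamma_\alpha$ consist of $\emptyset$, the singletons of the vertices, and, for every arc $w_t\to w'$, the two sets
\[
\{w_t,c_t\}\qquad\text{and}\qquad\{w_t,c_t,w'\}.
\]
Define
\[
K(\Phi)=\{[\sigma]:\sigma\text{ assigns an initial segment}\}\ \cup\ \{[\alpha]\cup E:\alpha\text{ total},\ E\in\Gamma_\alpha\}.
\]
Property~3 is immediate. For Property~2, every member of size at most $l$ has the form $[\sigma']$. So the members that extend $[\sigma]$ by one act are exactly $[\sigma0]$ and $[\sigma1]$.

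\paragraph{Step 1: $K_\alpha=\Gamma_\alpha$ for total $\alpha$.} Clearly $\Gamma_\alpha\subseteq K_\alpha$. Conversely, let $[\alpha]\subseteq S\in K(\Phi)$. Then $S=[\alpha']\cup E$ for some total $\alpha'$ and some $E\in\Gamma_{\alpha'}$. If $\alpha'=\alpha$, we are done. Otherwise $E$ contains some $w_t(\alpha')$ with $1\le t\le k$, so $E$ is not one of the two sets for the closing arc. The variables with both literals in $S$ are exactly the $v_{i_t}$ with $w_t(\alpha')\in E$. Hence $S\setminus[\alpha]$ is obtained from $E$ by replacing each $w_t(\alpha')$ by $w_t(\alpha)$. This set belongs to $\Gamma_\alpha$.

Step~1 gives a polynomial-time membership test. Accept $S$ if it is some $[\sigma]$. Otherwise choose any total $\alpha$ with $[\alpha]\subseteq S$, rejecting if there is none, and check whether $S\setminus[\alpha]\in\Gamma_\alpha$. So a circuit for $K(\Phi)$ can be constructed in polynomial time.

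\paragraph{Step 2: the final family.} For a set $Z$ of vertices, let $\Gamma_{\alpha,Z}$ consist of the members of $\Gamma_\alpha$ disjoint from $Z$. We claim that $\Gamma_{\alpha,Z}$ is sequential iff $G_\alpha-Z$ is acyclic.

Suppose that $G_\alpha-Z$ is acyclic, and use induction on its number of vertices. If there are none, the family is $\{\emptyset\}$. Otherwise let $w_t$ be a vertex of $G_\alpha-Z$ with no incoming arc. The family $\Gamma_{\alpha,Z}-w_t=\Gamma_{\alpha,Z\cup\{w_t\}}$ is sequential by induction. The family $\Gamma_{\alpha,Z}/w_t$ is one of
\[
\{\emptyset\},\qquad\{\emptyset,\{c_t\}\},\qquad\{\emptyset,\{c_t\},\{c_t,w'\}\},
\]
and all three are sequential. So $w_t$ splits $\Gamma_{\alpha,Z}$.

If $G_\alpha-Z$ has a cycle, then $Z=\emptyset$ and the closing arc is present. By Lemma~\ref{lem:access}, an act that splits $\Gamma_\alpha$ must be a vertex $w$. Let $w_t\to w$ be the arc entering it. The family $\Gamma_\alpha/w$ contains $\{w_t,c_t\}$ but neither $\{w_t\}$ nor $\{c_t\}$. By Lemma~\ref{lem:access} it is not sequential. So no act splits $\Gamma_\alpha$.

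\paragraph{Step 3: the quantifiers.} For $\sigma$ of length $j$, call the literal $v_i^{1-\sigma(i)}$ \emph{spare} if $i\le j$ and $v_i$ is existential. For a set $Z$ of spare literals, let $K_{\sigma,Z}$ consist of the members of $K_\sigma$ disjoint from $Z$. We prove, by downward induction on $j$, that
\begin{equation}\label{eq:qbf}
K_{\sigma,Z}\text{ is sequential}\quad\Longleftrightarrow\quad Z\ne\emptyset\ \text{ or }\ \Phi|\sigma\text{ is true}.
\end{equation}
Property~1 is the case $Z=\emptyset$.

For $j=l$, the spare literals are the vertices $w_1,\dots,w_k$ of $G_\sigma$. The graph $G_\sigma-Z$ is acyclic iff $Z\neq\emptyset$ or $\sigma$ satisfies $\varphi$. So \eqref{eq:qbf} follows from Steps~1 and~2.

Let $j<l$, and write $v=v_{j+1}$ and $N=K_{\sigma,Z}$. The singletons in $N$ are $\{v^0\}$ and $\{v^1\}$. By Lemma~\ref{lem:access}, $N$ is sequential iff, for some $\beta\in\{0,1\}$, both $N/v^\beta=K_{\sigma\beta,Z}$ and $N-v^\beta$ are sequential.

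Put $\gamma=1-\beta$. The only singleton in $N-v^\beta$ is $\{v^\gamma\}$, and $(N-v^\beta)-v^\gamma=\{\emptyset\}$. Hence $N-v^\beta$ is sequential iff $(N-v^\beta)/v^\gamma$ is. There are two cases.
\begin{itemize}
\item If $v$ is universal, the last family is $K_{\sigma\gamma,Z}$, by Property~3. So $N$ is sequential iff both $K_{\sigma0,Z}$ and $K_{\sigma1,Z}$ are.
\item If $v$ is existential, the last family is $K_{\sigma\gamma,\,Z\cup\{v^\beta\}}$, which is sequential by the induction hypothesis. So $N$ is sequential iff at least one of $K_{\sigma0,Z}$ and $K_{\sigma1,Z}$ is.
\end{itemize}
In each case the induction hypothesis gives \eqref{eq:qbf}. This completes the proof of Lemma~\ref{lem:qbf}.\qed

\end{document}
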